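# k-bit Hamming Compressed Sensing in Every Norm: The Measurement Trade-off up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many k-level quantized linear measurements are needed to recover a signal of Euclidean length at most one, without sparsity, when the error is measured in a prescribed norm? We answer this for every norm and every k, including unquantized measurements. The setting is noiseless and non-adaptive, and recovery must succeed with probability 2/3 for each signal. The answer is one geometric formula, optimal over all sensing matrices, interval quantizers and decoders. It is tight up to an absolute constant in the accuracy and a power of the logarithm of the measurement number, with no loss depending on the dimension or the norm. We also prove a comparison without logarithms: if exact measurements attain the rate $m^{-\alpha}$ with $0<\alpha<1$, then so do dithered 1-bit measurements.**

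## I. Introduction

Compressed sensing (CS) [1] recovers a signal from few linear measurements. A digital system must quantize them, in the extreme to one bit each [2]. Zhou and Tao [3] observed that such a system usually needs only a quantized version of the signal. Their k-bit Hamming compressed sensing (HCS) estimates the correlation of a unit signal $x$ with each coordinate vector, called a reference, from $k$-level measurements. It needs no sparsity. They described a trade-off among the measurement number, the measurement resolution and the recovery resolution for their scheme. The best possible trade-off was not determined.

The Cauchy law behind HCS holds for any unit reference vector, so the natural problem has an arbitrary set $U$ of references. The error is then $\sup_{u\in U}|\langle \hat x-x,u\rangle|$, and every norm has this form.

The closest work on quantized CS treats Euclidean error and structured signals. It includes the bit-depth analysis of [4], the upper bounds for general signal sets in [5], [6], and the counting lower bound for sparse signals in [6]. The lower bounds of [7] for approximately sparse signals concern random matrices with light-tailed rows. For exact measurements, Mathé [8] gave an upper bound based on Gaussian matrices and Heinrich [9] gave lower bounds from Gaussian priors. Matching bounds are known for particular problems, such as the embeddings $\ell_p\to\ell_q$ with $2\le p<q$ [10]. We know of no characterization for all norms, with or without quantization.

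This paper gives one for signals in the Euclidean unit ball $B$. Take $U$ convex and symmetric, let $w$ denote Gaussian width, and put

$$D(\varepsilon)=\inf\Big\{\dim E+\frac{w(V)^2}{\varepsilon^2}:\ U\subset E+V+\varepsilon B\Big\},\tag{1}$$

where $E$ is a subspace and $V$ is a compact set. We show that the number of non-adaptive $k$-level measurements needed for accuracy $\varepsilon$ is

$$\Psi(\varepsilon,k)=D(\varepsilon)+\frac1k\,\sup_{t\ge\varepsilon}\frac t\varepsilon\,D(t),\tag{2}$$

up to a constant factor in $\varepsilon$ and logarithmic factors in that number.

The main contributions are 1) the two-sided bound (2), whose converse allows every sensing matrix and interval quantizer (Theorem 4); 2) a proof that every successful unquantized scheme forces a decomposition as in (1) (Theorem 3); 3) a conversion of any unquantized scheme into a quantized one, which preserves every rate $m^{-\alpha}$ with $0<\alpha<1$ (Theorem 2). Our schemes use known offsets and depend on $U$. We make no claim about running time.

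## II. Quantization and References

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball in $\mathbb R^n$. Passing to the closed symmetric convex hull of the references does not change the error. So we fix a compact symmetric convex set $U$ and let $\|x\|=\max_{u\in U}\langle x,u\rangle$.

**Definition 1. (Scheme)** *A $k$-level scheme with $m$ measurements draws a random seed independent of $x$. The seed determines vectors $a_1,\dots,a_m$, nondecreasing maps $q_i:\mathbb R\to\{1,\dots,k\}$, and a decoder that maps $(q_i(\langle a_i,x\rangle))_{i\le m}$ to $\hat x$. For $k=\infty$ the $q_i$ are the identity. All maps are measurable. The scheme has error $\varepsilon$ if*

$$\Pr(\|\hat x-x\|>\varepsilon)\le 1/3\quad\text{for each }x\in B.$$

Let $M(\varepsilon,k)$ be the least number of measurements that gives error $\varepsilon$. Let $e(m,k)$ be the infimum of the errors attainable with at most $m$ measurements, and write $e_m=e(m,\infty)$. For $k=\infty$, the second term of (2) is zero.

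For a subspace $F$, let $\Pi_F$ be the orthogonal projection, let $g_F$ be a standard Gaussian vector on $F$, and put $\ell(F)=\mathbb E\|g_F\|$. We write $G\ominus F$ for the orthogonal complement of $F$ in $G$. The Gaussian width is $w(V)=\mathbb E\sup_{v\in V}|\langle g,v\rangle|$. Thus $w(\Pi_FU)=\ell(F)$ and $\sup_{v\in V}|v|\le\sqrt{\pi/2}\,w(V)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

We use Fano's inequality, Dudley's entropy integral, and the following standard facts [11], [12]. Here $Z$ is a centered Gaussian vector.

- **(F1)** If $\Pr(\|Z+v\|\le t)\ge1/2$ for some $v$, then $\mathbb E\|Z\|\le Ct$. This is Anderson's inequality followed by the comparison of mean and median.
- **(F2)** The mean of any seminorm of $Z$ is nondecreasing in the covariance of $Z$.
- **(F3)** For fixed $\delta>0$, a constant number of independent runs turns error $\varepsilon$ into error $3\varepsilon$ with failure probability $\delta$. One outputs an estimate that is within $2\varepsilon$ of more than half of the estimates.

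## III. Distribution of the Quantization Error

Our constructions use only the saturating uniform quantizer with thresholds $1,\dots,k-1$, applied to affine functions of the signal. We first make its error exactly Gaussian. Random step sizes are known to achieve this for quantizers with infinitely many levels [13], [14]. We combine them with the rejection of saturated measurements [15].

In the intermediate statements, the number of measurements may depend on the seed. It never depends on the signal.

**Theorem 1. (Gaussian output)** *Let $r\ge1$, $\rho>0$ and $2\le k<\infty$. There are non-adaptive $k$-level measurements of $\xi\in\mathbb R^r$, with expected number at most $C(r+\rho\sqrt r/k)$, and a decoder whose output has law $\mathcal N(\xi,I_r)$ whenever $|\xi|\le\rho$.*

*Proof:* A standard normal variable has absolute value in $[0.1,2]$ with probability above $0.87$. Half-spaces in $\mathbb R^r$ have VC dimension $r+1$, so their expected uniform discrepancy on $N$ independent samples is at most $C\sqrt{r/N}$ [12]. Hence there are $N=Cr$ vectors $v_i$ such that, for every unit vector $a$, at least $3N/4$ indices satisfy

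$$0.1\le|\langle v_i,a\rangle|\le2.$$

Two comparisons per index reveal the set $S=\{i:|\langle v_i,\xi\rangle|\le2\rho\}$. If $|\xi|\le\rho$, then $|S|\ge3N/4$. Consequently

$$\sum_{i\in S}v_iv_i^T\succeq\kappa^2I,\qquad \kappa^2=N/200.\tag{3}$$

Draw independent steps $h_i=2\kappa\chi_i$, where $\chi_i$ is the length of a standard Gaussian vector in $\mathbb R^3$. Draw independent dithers $\tau_i$ uniformly from $[0,1]$, and put

$$y_i=h_i\big(\lfloor\langle v_i,\xi\rangle/h_i+\tau_i\rfloor+\tfrac12-\tau_i\big).$$

Given $h_i$, the error $y_i-\langle v_i,\xi\rangle$ is uniform on $[-h_i/2,h_i/2]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So the errors are independent $\mathcal N(0,\kappa^2)$ variables.

For $i\in S$, the floor is determined by comparisons with at most $4\rho/h_i+1$ consecutive integers known in advance. We make these comparisons for every $i$, using one measurement for each $k-1$ of them. Since $\mathbb E\chi_i^{-1}<\infty$, the expected count is as stated.

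For fixed $\xi$ the set $S$ is deterministic. By (3), least squares on $(y_i)_{i\in S}$ gives a Gaussian vector with mean $\xi$ and a known covariance at most $I$. The decoder adds independent Gaussian noise to raise the covariance to $I$. ■

## IV. Recovery from Quantized Measurements

We now convert an arbitrary unquantized scheme, whose decoder need not be stable. It will recover the signal up to a linear term of low rank, and that term will be measured separately.

**Definition 2. (Gaussian residual)** *For $j\ge1$, let*

$$b_j=\sup_A\ \min_H\ \mathbb E\|Ag_H\|.$$

*Here $A$ ranges over $n\times N$ matrices of Frobenius norm at most one, for all $N$, and $H\subset\mathbb R^N$ ranges over subspaces of codimension less than $j$.*

The next bound is the Gaussian prior argument of [9].

**Lemma 1. (Residual bound)** *We have $b_j\le Ce_{j-1}$.*

*Proof:* Take a scheme with $j-1$ exact measurements and error $\varepsilon$. The signal $x=Ag/5$ lies in $B$ with probability at least $24/25$. So some seed succeeds with probability at least $0.64$ over $g$. Let $\Phi$ be its matrix and let $H=\ker\Phi A$. Given the measurements, $x$ is a translate of $Ag_H/5$. Now (F1) gives $\mathbb E\|Ag_H\|\le C\varepsilon$. ■

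Define

$$\Gamma_m=\Big(\sum_{j\in\{1,2,4,\dots\},\ j\le m}\sqrt{j\,e_{j-1}}\Big)^2 .$$

**Lemma 2. (Low-rank recovery)** *Let $A:\mathbb R^n\to\mathbb R^n$ be linear of rank at most $m$, let $M\ge m\ge1$, and let $k<\infty$. An expected number of at most $CM$ $k$-level measurements yields an estimate $\hat y$ with*

$$\mathbb E\|\hat y-Ax\|\le C\Gamma_m/(Mk)\quad\text{whenever }|Ax|\le1.$$

*Proof:* By Lemma 1, any subspace of dimension less than $2j$ contains a subspace $F_j$, of codimension less than $j$ in it, with $\ell(F_j)\le C\sqrt j\,e_{j-1}$. Apply this to the range of $A$, with $j$ the largest power of two not exceeding $m$. Repeat on the orthogonal complement with $j/2$, and so on. This splits the range into orthogonal blocks $F_j$ with $\dim F_j<2j$.

Blocks with $\ell(F_j)=0$ do not affect the error and are omitted. For the others, put

$$\theta_j=\sqrt{je_{j-1}/\Gamma_m},\qquad \rho_j=\theta_jMk/\sqrt j .$$

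Apply Theorem 1 to $\rho_j\Pi_{F_j}Ax$, divide the output by $\rho_j$, and sum over $j$. The expected count is at most $C\sum_j(j+\theta_jM)\le CM$. The expected error is at most $\sum_j\ell(F_j)/\rho_j\le C\Gamma_m/(Mk)$. ■

The next lemma finds one noise law that masks a random sensing matrix. The noise does not depend on the realization of the matrix. The proof uses the optimality condition from D-optimal design [16].

**Lemma 3. (Masking noise)** *Let $W$ be a Euclidean space of dimension $N>m\ge1$, and let $\Phi:W\to\mathbb R^m$ be random with orthonormal rows. There are a deterministic positive definite $\Sigma$ on $W$ and a deterministic $m$-dimensional subspace $E\subset W$ such that*

$$\operatorname{tr}\Sigma\le2,\qquad\Sigma\preceq\frac2mI,\qquad \mathbb E\big|(\Phi\Sigma\Phi^T)^{-1/2}\Phi x\big|^2\le m|x|^2\quad(x\in W\ominus E).$$

*Proof:* Maximize $\mathbb E\log\det\big(\Phi(S+I/N)\Phi^T\big)$ over the compact convex set $\{0\preceq S\preceq I/m,\ \operatorname{tr}S\le1\}$. Let $S$ be a maximizer and put $\Sigma=S+I/N$. The gradient at $S$ is

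$$Q=\mathbb E\,\Phi^T(\Phi\Sigma\Phi^T)^{-1}\Phi.$$

For every feasible $S'$, optimality gives $\operatorname{tr}QS'\le\operatorname{tr}QS\le\operatorname{tr}Q\Sigma=m$. Let $E$ be spanned by the top $m$ eigenvectors of $Q$, and take $S'=\Pi_E/m$. The top $m$ eigenvalues then have average at most $m$. So $Q\preceq mI$ on $W\ominus E$. ■

For $W=\mathbb R^n$, define

$$\tilde\Phi=(\Phi\Sigma\Phi^T)^{-1/2}\Phi,\qquad R=\Sigma\tilde\Phi^T,\qquad A=\Pi_E+R\tilde\Phi\,\Pi_{E^\perp}.$$

Then $\tilde\Phi R=I$ and $R^TR\preceq(2/m)I$. Any decoder for $\Phi$ can be run on data from $\tilde\Phi$.

---
**Algorithm 1** Quantized recovery from an unquantized scheme

**Input:** Matrix $\Phi$, its decoder, and $\Sigma,E$ from Lemma 3.

1. Apply Theorem 1 to $\xi=\tilde\Phi\,\Pi_{E^\perp}x$, obtaining $y$.
2. Apply Lemma 2 to a fixed multiple of $A$, obtaining an estimate $\hat y$ of $Ax$.
3. Run the unquantized decoder on $y$, obtaining $v$.

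**Output:** $\hat x=v-Ry+\hat y$.

---

**Theorem 2. (Quantized recovery bound)** *For every $U$, all integers $M\ge m\ge1$ and $2\le k<\infty$,*

$$e(CM,k)\le C\Big(e_m+\frac{\Gamma_m}{Mk}\Big).\tag{4}$$

*Proof:* Fix $\varepsilon>e_m$ and $\delta=1/21$. By (F3), there is an unquantized scheme with $m'=Cm$ rows, error $3\varepsilon$ and failure probability $\delta$. Since $e_{j-1}\le e_m$ for $j>m$,

$$\Gamma_{2m'}\le2\Gamma_m+Cme_m.\tag{5}$$

If $n\le m'$, use Lemma 2 with $A=I$ and apply Markov's inequality to the error and the count.

Otherwise, enlarge the row space so that $\Phi$ has exactly $m'$ orthonormal rows. Rescale the decoder to work on $aB$, where $a=1+\sqrt{2/\delta}$. Its error becomes $3a\varepsilon$. Run Algorithm 1, choosing the blocks in Lemma 2 measurably in the seed.

Write $x'=\Pi_{E^\perp}x$. By Lemma 3, $|\xi|\le\rho:=\sqrt{m'/\delta}$ except with probability $\delta$. On this event $|Ax|\le a$, and Theorem 1 gives $y=\xi+g$ at expected cost $Cm$. Here $g$ is standard Gaussian given the seed of the unquantized scheme. Off this event, let $g$ be an independent standard Gaussian vector for the analysis.

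Let $z'\sim\mathcal N(0,\Sigma)$ be independent of everything else, and put

$$z^\pm=Rg\pm(I-R\tilde\Phi)z'.$$

Given the seed of the unquantized scheme, the two summands have covariances $RR^T$ and $\Sigma-RR^T$. So each of $z^+,z^-$ has law $\mathcal N(0,\Sigma)$ and is independent of that seed. Moreover,

$$\tilde\Phi(x'+z^\pm)=\xi+g.$$

Each signal $x'+z^\pm$ lies in $aB$ except with probability $\delta$. Thus, outside a further event of probability $4\delta$, the output $v$ is within $3a\varepsilon$ of both signals. It is then within $3a\varepsilon$ of their midpoint $x'+Rg$. Since $x'+Rg-Ry=x-Ax$,

$$\|\hat x-x\|\le3a\varepsilon+\|\hat y-Ax\|.$$

The rank of $A$ is at most $2m'$. By Lemma 2, the last term is at most $C\Gamma_{2m'}/(Mk)$ except with probability $\delta$. Finally, make no measurements if the seed prescribes more than $1/\delta$ times the bound on their expected number. The total failure probability is at most $7\delta=1/3$, and (5) gives (4). ■

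**Corollary 1. (One bit preserves the rate)** *For $0<\alpha<1$ there is a constant $C_\alpha$ such that, for every $U$,*

$$\sup_{m\ge0}\,(m+1)^\alpha e_m\ \le\ \sup_{m\ge0}\,(m+1)^\alpha e(m,2)\ \le\ C_\alpha\sup_{m\ge0}\,(m+1)^\alpha e_m .$$

*Proof:* The first inequality is immediate. If $e_{j-1}\le Kj^{-\alpha}$ for all $j$, then $\Gamma_m\le C_\alpha Km^{1-\alpha}$. Apply (4) with $M=m$. Bounded measurement numbers are covered by $e(m,2)\le e_0\le K$. ■

## V. Amount of Measurements

We first bound the unquantized error by $D$. The estimator is Mathé's [8], followed by a projection onto the signal set.

**Lemma 4. (Sufficient dimension)** *If $D(t)<j$ for an integer $j\ge1$, then $e_{j-1}\le Ct$.*

*Proof:* Take $U\subset E+V+tB$ with $\dim E+w(V)^2/t^2<j$. Put $m=j-1-\dim E$, so that $w(V)\le t\sqrt{m+1}$. Measure $\Pi_Ex$ exactly. It remains to estimate $x'=\Pi_{E^\perp}x$. Write $\|y\|_V=\sup_{v\in V}|\langle y,v\rangle|$. For $y\perp E$ we have $\|y\|\le\|y\|_V+t|y|$. If $m=0$, the estimate zero therefore suffices.

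Otherwise measure $Gx'$, where $G$ is an $m\times n$ standard Gaussian matrix, and put $y=G^TGx'/m$. By rotation invariance, $y-x'$ has the law of

$$\big(|\gamma|^2/m-1\big)x'+|x'|\,|\gamma|\,g_{(x')^\perp}/m,$$

where $\gamma\sim\mathcal N(0,I_m)$ is independent of $g_{(x')^\perp}$. Hence $\mathbb E\|y-x'\|_V\le Cw(V)/\sqrt m\le Ct$.

Choose $\tilde x\in B\cap E^\perp$ to minimize $\|y-\tilde x\|_V$. Then $\|\tilde x-x'\|\le2\|y-x'\|_V+2t$, and Markov's inequality finishes the proof. ■

For the converse, we first show that a quantized scheme controls the Gaussian residuals at all smaller scales. A split into near and far thresholds was used for sub-Gaussian matrices in [7]. Here a random base point takes the place of any assumption on the matrix.

**Lemma 5. (Threshold bound)** *If a $k$-level scheme with $k<\infty$ has $M$ measurements and error $\varepsilon$, then*

$$b_j\le C\varepsilon\,\frac{Mk}{j}\sqrt{\log 2j}\qquad(1\le j\le M).$$

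*Proof:* As in Lemma 1, take $x=Ag/5$ and fix a seed that succeeds with probability at least $0.64$. Ignore measurements that are constant in $g$. The others record the position of $g$ relative to at most $Mk$ affine hyperplanes. Put

$$\lambda=\sqrt{2\log2j},\qquad r=\frac{j}{50Mk\lambda},\qquad g=p+rg',$$

where $p\sim\mathcal N(0,(1-r^2)I)$ and $g'\sim\mathcal N(0,I)$ are independent. The signed distance from $p$ to any fixed hyperplane has density at most $1/2$.

Call a hyperplane near if its distance from $p$ is at most $r\lambda$, and far otherwise. The expected number of near hyperplanes is at most $Mkr\lambda=j/50$. A given hyperplane is far and meets the segment $[p,g]$ with probability at most

$$r\int_\lambda^\infty\Pr(\mathcal N(0,1)\ge s)\,ds\le re^{-\lambda^2/2}=\frac r{2j}.$$

So, with probability at least $0.64-0.02-0.01$, decoding succeeds, fewer than $j$ hyperplanes are near, and no far hyperplane is crossed. Fix $p$ for which this event has conditional probability at least $0.61$.

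Let $H$ be the orthogonal complement of the normals of the near hyperplanes. When no far hyperplane is crossed, the measurements agree with a fixed function of $\Pi_{H^\perp}g'$. Hence some function of $\Pi_{H^\perp}g'$ is within $\varepsilon$ of $x$ with probability at least $0.61$. Given this projection, $x$ is a translate of $rAg_H/5$. By (F1), $\mathbb E\|Ag_H\|\le C\varepsilon/r$. ■

In Definition 2, the removed subspace depends on the Gaussian law. The central step is to find one subspace that serves all laws. Determinants are a classical tool for comparing widths; see [17]. We maximize a regularized determinant, whose loss under scaling is controlled by $b_j$ alone.

**Lemma 6. (One subspace for all covariances)** *Let $j\ge1$ and $b>b_j$. There is a subspace $E_j$ with $\dim E_j\le6j$ such that*

$$\mathbb E\|\Sigma^{1/2}g\|\le Cb\sqrt j\,\log2j$$

*for every covariance $\Sigma$ supported on $E_j^\perp$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le j$.*

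*Proof:* Consider all matrices $T=\mathbb E\,ug^T$, where $g$ is standard Gaussian in some $\mathbb R^N$ and $u\in U$ is jointly distributed with $g$. Let $\mathcal S$ be the closure of the set of matrices $TT^T$. Bessel's inequality gives $TT^T\preceq\mathbb E\,uu^T$, so $\mathcal S$ is compact.

Given two independent pairs $(u,g)$ and $(u',g')$, we may pair $(1-\theta)u+\theta u'$ with the Gaussian vector $(g,g')$. This shows that

$$S,S'\in\mathcal S\ \Longrightarrow\ (1-\theta)^2S+\theta^2S'\in\mathcal S\qquad(0\le\theta\le1).\tag{6}$$

Put $\tau=b/\sqrt j$. We claim that

$$\kappa(S):=\operatorname{tr}S(S+\tau^2I)^{-1}\le3j\qquad(S\in\mathcal S).\tag{7}$$

By continuity we may assume $S=TT^T$. The matrix $A=(S+\tau^2I)^{-1/2}T$ satisfies

$$A^TA\preceq I,\qquad \operatorname{tr}A^TA=\kappa,\qquad T^TA\succeq\tau A^TA.$$

By Definition 2, some $H$ of codimension less than $j$ satisfies

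$$b\sqrt\kappa\ge\mathbb E\|A\Pi_Hg\|\ge\mathbb E\langle u,A\Pi_Hg\rangle=\operatorname{tr}(\Pi_HT^TA)\ge\tau(\kappa-j).$$

Thus $\kappa-j\le\sqrt{j\kappa}$, which implies (7).

Now let $S$ maximize $\log\det(\tau^2I+S)$ over $\mathcal S$. Let $E_j$ be spanned by its eigenvectors with eigenvalue above $\tau^2$. By (7), $\dim E_j\le6j$.

Fix any $T$ as above, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\Pi_{E_j^\perp}T$, padded with zeros. Let $0<\theta\le1/2$. For each eigenvalue $\mu$ of $S$,

$$\log\frac{\tau^2+\mu}{\tau^2+(1-\theta)^2\mu}\le\frac{8\theta\mu}{\tau^2+\mu}.$$

So replacing $S$ by $(1-\theta)^2S$ lowers the objective by at most $24\theta j$. Also,

$$(\tau^2I+(1-\theta)^2S)^{-1}\succeq\Pi_{E_j^\perp}/(2\tau^2).$$

Adding $\theta^2TT^T$ therefore raises the objective by at least $\sum_i\log(1+\theta^2s_i^2/(2\tau^2))$. By (6) and maximality,

$$\sum_i\log\Big(1+\frac{\theta^2s_i^2}{2\tau^2}\Big)\le24\,\theta j.\tag{8}$$

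For $i\le j$, take $\theta=i/(2j)$ and keep the first $i$ terms of (8). This gives $s_i\le C\tau j/i$. In particular $s_i\le C\tau$ for $i>j$. Taking $\theta=1/2$ in (8) then gives $\sum_{i>j}s_i^2\le C\tau^2j$.

Finally, given $\Sigma$, choose $u\in U$ measurably with $\langle u,\Sigma^{1/2}g\rangle=\|\Sigma^{1/2}g\|$, and let $T=\mathbb E\,ug^T$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}$. They satisfy $\sigma_i\le1$ and $\sum\sigma_i^2\le j$. By von Neumann's trace inequality,

$$\mathbb E\|\Sigma^{1/2}g\|=\operatorname{tr}\big(\Sigma^{1/2}\Pi_{E_j^\perp}T\big)\le\sum_{i\le j}s_i+\sqrt j\Big(\sum_{i>j}s_i^2\Big)^{1/2}\le C\tau j\log2j.$$

This is the stated bound. ■

After this subspace is removed, the noise of Lemma 3 is small in the target norm. We can then bound the information in the measurements by a Gaussian channel, as Price and Woodruff [18] did for sparse recovery.

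**Theorem 3. (Necessary decomposition)** *Suppose $M\ge1$ exact measurements give error $\varepsilon$, and put $L=\log(2+M)$. Then there are a subspace $E$ and a finite set $V$ with*

$$U\subset E+V+64\varepsilon B,\qquad\dim E\le CM,\qquad w(V)\le C\varepsilon\sqrt M\,L^2.$$

*Proof:* By Lemma 1, $b_{M+1}\le C\varepsilon$. Let $W=E_{M+1}^\perp$ be given by Lemma 6. By (F3), take a scheme with error $3\varepsilon$, failure probability $1/20$ and $m$ rows, where $M+1\le m\le CM$. If $\dim W\le m$, we may take $E=\mathbb R^n$ and $V=\{0\}$.

Otherwise restrict the scheme to $W$ and enlarge its row space to obtain $m$ orthonormal rows. Lemma 3 gives $\Sigma$ and a subspace $E'\subset W$. Put $W'=W\ominus E'$ and $E=(W')^\perp$. Then $\dim E\le CM$.

Lemma 6, applied to $(M+1)\Sigma/2$, gives $\mathbb E\|\Sigma^{1/2}g\|\le C\varepsilon L$. For a large constant $C_1$, the noise $z=\Sigma^{1/2}g/(C_1L)$ therefore satisfies $|z|\le1/2$ and $\|z\|\le\varepsilon$ with probability at least $0.9$.

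Let $\rho\le1/2$, and let $X\subset W'\cap\rho B$ be a finite set with pairwise $\|\cdot\|$-distances above $8\varepsilon$. Draw $x$ uniformly from $X$ and run the scheme on $x+z$. With probability at least $0.85$, the output is within $4\varepsilon$ of $x$ and so identifies it.

Given the seed, the mutual information between $x$ and $\Phi(x+z)$ is at most the average divergence from the law of $\Phi z$. By Lemma 3, its mean over the seed is at most $C_1^2L^2m\rho^2/2$. Fano's inequality gives

$$\log|X|\le C(1+ML^2\rho^2).\tag{9}$$

We transfer this bound to the symmetric convex set $U'=\Pi_{W'}U$. Let $t\ge64\varepsilon$. Suppose points $u_i\in U'$ have pairwise Euclidean distances above $t$ and lie within $2t$ of some $u_0\in U'$. Put $\rho=32\varepsilon/t$ and $x_i=\rho(u_i-u_0)/(2t)$. Since $(u_i-u_l)/2\in U'$,

$$\|x_i-x_l\|\ge\big\langle x_i-x_l,\tfrac12(u_i-u_l)\big\rangle>\rho t/4=8\varepsilon\qquad(i\ne l).$$

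So (9) bounds the number of these points.

Let $N(t)$ be the least number of Euclidean balls of radius $t$, centered in $U'$, that cover $U'$. Taking a maximal separated set inside each ball of radius $2t$ gives

$$\log N(t)\le\log N(2t)+C(1+ML^2\varepsilon^2/t^2).$$

Lemma 6 for covariances of rank one shows that $U'\subset t_0B$ with $t_0=C\varepsilon\sqrt M\,L$. Thus $N(t)=1$ for $t\ge t_0$. For $t<t_0$, the term $1$ above is absorbed by the other term. Summing over dyadic scales yields

$$\log N(t)\le CML^2\varepsilon^2/t^2\qquad(t\ge64\varepsilon).$$

Let $V$ be a minimal $64\varepsilon$-net of $U'$ together with the origin. Dudley's inequality gives

$$w(V)\le C\varepsilon\sqrt{\log|V|}+C\int_{64\varepsilon}^{\infty}\sqrt{\log N(t)}\,dt\le C\varepsilon\sqrt M\,L^2 .$$

Since $U\subset E+U'$, the proof is complete. ■

We can now prove the main result.

**Theorem 4. (Amount of measurements)** *There is an absolute constant $C$ such that the following holds for every $n$, $U$, $\varepsilon>0$ and $k\in\{2,3,\dots,\infty\}$. With $\Psi=\Psi(\varepsilon,k)$ and $M=M(\varepsilon,k)$,*

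$$M(C\varepsilon,k)\le C\,\Psi\log^2(2+\Psi),\tag{10}$$

$$\Psi(C\varepsilon,k)\le C\,M\log^4(2+M).\tag{11}$$

*Proof of (10):* If $\Psi<1$, Lemma 4 shows that no measurements are needed. Otherwise let $m=\lfloor\Psi\rfloor$. Since $D(\varepsilon)<m+1$, we have $e_m\le C\varepsilon$. This settles $k=\infty$.

For finite $k$ and $j\le m$, put $t=2\Psi k\varepsilon/j\ge\varepsilon$. Then $D(t)\le j/2$ by (2), so $je_{j-1}\le C\Psi k\varepsilon$ by Lemma 4. Therefore

$$\Gamma_m\le C\Psi k\varepsilon\log^2(2+\Psi).$$

Apply Theorem 2 with $\lceil\Psi\log^2(2+\Psi)\rceil$ in place of $M$.

*Proof of (11):* If $M=0$, then for each $x\in B$ some seed succeeds on both $x$ and $-x$. So $U\subset\varepsilon B$ and $D(t)=0$ for $t\ge\varepsilon$.

Let $M\ge1$ and $L=\log(2+M)$. A quantized scheme can be run from exact measurements, so Theorem 3 provides $E$ and $V$. In particular,

$$D(t)\le CML^4\qquad(t\ge64\varepsilon).\tag{12}$$

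For finite $k$ and $t\ge64\varepsilon$, it remains to prove

$$D(t)\le CsL^4,\qquad s=Mk\varepsilon/t.\tag{13}$$

If $s\ge M$, this follows from (12). Definition 2 and Lemma 5 give $\max_{u\in U}|u|\le Cb_1\le CMk\varepsilon$, so $D(t)=0$ if $s\le c$. In the remaining case, choose a power of two $j\le M$ with $cs\le j\le Cs$.

For each power of two $l$ with $j\le l\le M$, take $E_l$ from Lemma 6, using the bound of Lemma 5. Put

$$G_l=E_j+E_{2j}+\dots+E_l.$$

For the largest such $l$, put $G_{2l}=G_l+E$, and call this last space $G$. Each difference $G_{2l}\ominus G_l$ is orthogonal to $E_l$ and has dimension at most $Cl$. Split it into a bounded number of subspaces of dimension at most $l$. Lemma 6 then gives

$$\ell(G_{2l}\ominus G_l)\le C\varepsilon MkL^{3/2}/\sqrt l .$$

Summing over $l$, we get $\ell(F)\le C\varepsilon MkL^{3/2}/\sqrt j$ for $F=G\ominus G_j$.

Since $E\subset G$,

$$U\subset G_j+V'+64\varepsilon B,\qquad V'=\Pi_FU+\Pi_{G^\perp}V.$$

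By (F2), $w(V')\le\ell(F)+w(V)$. Hence

$$D(t)\le6j+\frac{Cs^2L^3}{j}+\frac{CM\varepsilon^2L^4}{t^2}\le CsL^4 .$$

This proves (13), and (11) follows. ■

**Remark:** The two terms of (2) separate the roles of measurement number and measurement resolution. The term $D(\varepsilon)$ is needed however fine the quantizer is. At a coarser scale $t$ there are $D(t)$ effective directions, and each needs about $t/\varepsilon$ thresholds. For this second cost only the product of the measurement number and $k$ matters.

## VI. Examples

### A. References of small Gaussian width

Taking $V=U$ in (1) and using Lemma 4 gives $e_{j-1}\le Cw(U)/\sqrt j$. Hence $\Gamma_m\le Cw(U)\sqrt m$. Also $e_n=0$. Theorem 2, with $m=M$ or $m=n$, yields

$$M(\varepsilon,k)\le C\min\Big\{\frac{w(U)^2}{\varepsilon^2},\ n+\frac{\sqrt n\,w(U)}{k\varepsilon}\Big\}.\tag{14}$$

For the coordinate references of [3], $w(U)\le\sqrt{2\log2n}$. Error $1/d$ determines every index of the uniform $d$-level quantization of $[-1,1]$ to within one bin. By (14), it is attained with

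$$O\big(\min\{d^2\log 2n,\ n+d\sqrt{n\log 2n}/k\}\big)$$

measurements.

For the converse, suppose $D(t)<j\le n/2$. Among vectors supported on the first $2j$ coordinates, choose a $j$-dimensional subspace $F\perp E$. Then

$$c\le\mathbb E|g_F|/\sqrt{2j}\le\ell(F)\le w(V)+t\sqrt j\le2t\sqrt j.$$

So $D(t)\ge\min\{\lfloor n/2\rfloor,\lfloor c/t^2\rfloor\}$. By (11), the count above is optimal up to logarithmic factors once $n$ and $d$ exceed an absolute constant.

### B. References of unequal importance

Let $\|x\|^2=\sum_i i^{-2\alpha}x_i^2$ with $\alpha>0$. Measuring the first $m$ coordinates gives $e_m\le(m+1)^{-\alpha}$. For $\alpha\ne1$ and $m\ge1$, Theorem 2 yields

$$e(m,k)\le C_\alpha\big(m^{-\alpha}+(mk)^{-1}\big),$$

uniformly in $n$. For $\alpha\le1/2$ the width $w(U)$ is unbounded in $n$, so (14) cannot give this.

Lemma 5 with $j=1$ gives $e(m,k)\ge c/(mk)$ for this norm. Thus Corollary 1 cannot extend to $\alpha>1$. We have not determined the smallest possible logarithmic factors in Theorem 4.
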